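\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{claimo}{Claim}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of boundary stabilization for coupled Euler--Bernoulli beams under a matrix inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of Euler--Bernoulli beams with tip masses, coupled and controlled at the boundary, is considered. Cristofaro and Ferrante showed that the closed loop is exponentially stable whenever the feedback gains satisfy a strict matrix inequality. We give a short, self-contained proof of their theorem. The Lumer--Phillips theorem is applied to a shifted operator in an equivalent inner product. Its range condition then reduces to four integrations, and its conclusion is already the decay estimate. The constants are explicit, and they are evaluated on an example.
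\end{abstract}

\section{Introduction}

A flexible robotic arm carrying a payload is commonly modelled as a clamped Euler--Bernoulli beam with a mass at the free end. When several arms interact through their tips, one obtains a system of fourth order partial differential equations (PDEs) coupled by a dynamic boundary condition. The basic control problem is to damp the vibrations at a uniform exponential rate by acting on the tips alone.

For beams without a payload, exponential decay was obtained in \cite{chen} by means of the multiplier $xu_x$. A single beam with a tip mass was treated in \cite{conrad}, where the rate of the shear force is fed back. Other approaches rely on Riesz bases \cite{guo} or on resolvent estimates along the imaginary axis \cite{augnerjacob}. Multiplier arguments for port-Hamiltonian systems with dynamic controllers can be found in \cite{augner,elghazi}.

Cristofaro and Ferrante \cite[Theorem~1]{cf} extended the result of \cite{conrad} to $n$ coupled beams, assuming a strict matrix inequality on the gains. Their proof has two stages. The first constructs the semigroup, by solving the resolvent equation with exponential and trigonometric functions and studying a $4n\times4n$ determinant. The second differentiates a time-dependent functional along trajectories, deduces that the energy is $O(1/t)$, and improves this bound through the semigroup law. Each stage has a known shortcut. The range condition may be checked at $\lambda=0$, either by proving that the inverse is bounded \cite{liuzheng} or by using the refined generation theorem of \cite{arendt}. The time-dependent functional may be replaced by a perturbed energy and Gronwall's lemma, as in \cite{komornik} or, for a beam with boundary memory, in \cite{bomisso}. With these shortcuts one still constructs the solutions first and estimates them afterwards.

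The present note proves the theorem of \cite{cf}, under the same hypotheses, in a single stage. Let $\cA$ be the closed-loop operator. Once the multiplier is built into the inner product, $\cA+\delta I$ is dissipative for some $\delta>0$. The range condition of the Lumer--Phillips theorem can be tested at any $\lambda>0$, and the choice $\lambda=\delta$ gives
\[
\lambda I-(\cA+\delta I)=-\cA .
\]
Hence only the static beam equation has to be solved, and the semigroup comes with its decay estimate. No resolvent computation, bound on $\cA^{-1}$ or differentiation along trajectories is required. The multiplier is the one of \cite{chen,conrad,cf}, the inner product is the bilinear form of a perturbed energy, and renorming and shifting are standard devices \cite{engel}. The contribution is to combine them so that the decay inequality also does the work of the existence proof.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:main} contains the whole proof. The constants are computed for an example in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes the note.

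\section{Model and setup}\label{sec:model}

Let $n\geq1$ and $\Lambda,M,F,K,B\in\R^{n\times n}$, where $\Lambda\succ0$ is diagonal, $M=M^T\succ0$, and $F,B$ are invertible. The deflection $u(x,t)\in\R^n$, $x\in(0,1)$, satisfies
\begin{equation}\label{eq:pde}
\begin{gathered}
u_{tt}=-\Lambda u_{xxxx},\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,\\
Mu_{tt}(1,t)=Fu_{xxx}(1,t)+w(t),
\end{gathered}
\end{equation}
with the feedback
\begin{equation}\label{eq:control}
w(t)=-Ku_t(1,t)+B^{-1}Fu_{xxxt}(1,t).
\end{equation}
In terms of $\eta=BMu_t(1,\cdot)-Fu_{xxx}(1,\cdot)$, the equation at the tip reads $\eta_t=-B\eta-B(K-BM)u_t(1,\cdot)$. All function spaces below consist of $\R^n$-valued functions on $(0,1)$. Put
\[
\cV=\{u\in H^2:\ u(0)=u_x(0)=0\},\qquad \cH=\cV\times L^2\times\R^n .
\]
For $u\in H^4$ and $v\in\cV$ we abbreviate the values at the tip by
\[
q=u_{xxx}(1),\qquad p=v(1),\qquad \zeta=\begin{bmatrix}q\\ p\end{bmatrix}.
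\]
The closed loop is then $y_t=\cA y$ with $y=(u,u_t,\eta)$, where
\begin{equation}\label{eq:operator}
\begin{gathered}
D(\cA)=\{(u,v,\eta)\in(H^4\cap\cV)\times\cV\times\R^n:\ u_{xx}(1)=0,\ \eta=BMp-Fq\},\\[3pt]
\cA\begin{bmatrix}u\\ v\\ \eta\end{bmatrix}
=\begin{bmatrix}v\\ -\Lambda u_{xxxx}\\ -B\eta-B(K-BM)p\end{bmatrix}
=\begin{bmatrix}v\\ -\Lambda u_{xxxx}\\ B(Fq-Kp)\end{bmatrix}.
\end{gathered}
\end{equation}

\begin{rmk}
This is the operator analyzed in the proofs of \cite{cf}; two misprints have been corrected. First, formula (5) of \cite{cf} has $\Lambda^{-1}$ where the PDE and the computations have $\Lambda$. That reading is covered as well: hypothesis \eqref{eq:lmi} below does not involve $\Lambda$, and changing $\Lambda$ only changes the norm to an equivalent one. Second, formula (4) of \cite{cf} omits the factor $F$ in \eqref{eq:control}, which is needed to obtain the equation for $\eta$. The feedback as printed there is \eqref{eq:control} with $FB$ in place of $B$.
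\end{rmk}

\section{Exponential stabilization}\label{sec:main}

Throughout this section we make the assumption of \cite[Theorem~1]{cf}: there are diagonal matrices $P,S\succ0$ such that
\begin{equation}\label{eq:lmi}
\Omega+\Omega^T\succ0,\qquad
\Omega=\begin{bmatrix}F^TSBF&-F^TSBK\\ P-M^TB^TSBF&M^TB^TSBK\end{bmatrix}.
\end{equation}
Set $R=P\Lambda^{-1}$, a positive diagonal matrix, and write $|a|_P^2=a^TPa$, and similarly for $R$ and $S$. The space $\cH$ is a Hilbert space for the energy inner product
\[
\langle y,\tilde y\rangle_\cH=\int_0^1\big(u_{xx}^TP\tilde u_{xx}+v^TR\tilde v\big)\,dx+\eta^TS\tilde\eta .
\]

Let $c=\|\Lambda^{-1}\|^{1/2}$, where $\|\cdot\|$ is the spectral norm. Since the form $\zeta^T\Omega\zeta$ is positive definite, we can fix $\kappa>c$ so large that
\begin{equation}\label{eq:kappa}
|p|_R^2+\tfrac12|q|_P^2+|BMp-Fq|_S^2\leq2\kappa\,\zeta^T\Omega\zeta
\qquad\text{for all }q,p\in\R^n .
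\end{equation}
Define
\[
\langle y,\tilde y\rangle_*=\kappa\langle y,\tilde y\rangle_\cH+\int_0^1x\big(v^TR\tilde u_x+u_x^TR\tilde v\big)\,dx,
\qquad \delta=\frac1{2(\kappa+c)} .
\]
We have $|2v^TRu_x|\leq c(|v|_R^2+|u_x|_P^2)$ because $R\preceq c^2P$, and $|u_x|_P^2\leq\int_0^1|u_{xx}|_P^2\,dx$ because $u_x(0)=0$. So $\langle\cdot,\cdot\rangle_*$ is an equivalent inner product, with
\begin{equation}\label{eq:equiv}
(\kappa-c)\|y\|_\cH^2\leq\|y\|_*^2\leq(\kappa+c)\|y\|_\cH^2 .
\end{equation}

\begin{claimo}\label{claim}
Under \eqref{eq:lmi}, the operator $\cA+\delta I$ generates a semigroup of contractions on $(\cH,\|\cdot\|_*)$.
\end{claimo}

The only result we quote is the Lumer--Phillips theorem \cite{lumer}, in its usual Hilbert space form \cite[Section~II.3]{engel}. \emph{Let $L$ be a linear operator in a Hilbert space such that $\langle y,Ly\rangle\leq0$ on $D(L)$ and $\lambda I-L$ is onto for some $\lambda>0$. Then $L$ is densely defined, it generates a strongly continuous semigroup of contractions, and $\lambda I-L$ is onto for all $\lambda>0$.} The next two lemmas check its two hypotheses.

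\begin{lemma}\label{lem:diss}
Under \eqref{eq:lmi}, every $y\in D(\cA)$ satisfies
\[
\langle y,\cA y\rangle_\cH\leq0\qquad\text{and}\qquad\langle y,\cA y\rangle_*\leq-\delta\|y\|_*^2 .
\]
\end{lemma}

\begin{proof}
Since $u_{xx}(1)=0$, two integrations by parts give
\begin{equation}\label{eq:green}
\int_0^1\varphi^TPu_{xxxx}\,dx=\varphi(1)^TPq+\int_0^1\varphi_{xx}^TPu_{xx}\,dx
\qquad\text{for all }\varphi\in\cV .
\end{equation}
The choice $\varphi=v$ yields the energy identity of \cite{cf}, and with it the first inequality:
\begin{equation}\label{eq:energy}
\langle y,\cA y\rangle_\cH=-p^TPq+(BMp-Fq)^TSB(Fq-Kp)=-\zeta^T\Omega\zeta .
\end{equation}
Now take $\varphi=xu_x\in\cV$, for which $\varphi_{xx}=2u_{xx}+xu_{xxx}$ and $\varphi(1)=\int_0^1u_{xx}\,dx$. By \eqref{eq:energy}, \eqref{eq:green} and one more integration by parts,
\begin{align*}
2\langle y,\cA y\rangle_*+2\kappa\,\zeta^T\Omega\zeta
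&=2\int_0^1x\big(v^TRv_x-u_x^TPu_{xxxx}\big)\,dx\\
&=\int_0^1\Big(x\big(|v|_R^2-|u_{xx}|_P^2\big)_x-4|u_{xx}|_P^2-2u_{xx}^TPq\Big)\,dx\\
&=|p|_R^2-\int_0^1\big(|v|_R^2+3|u_{xx}|_P^2+2u_{xx}^TPq\big)\,dx\\
&\leq|p|_R^2+\tfrac12|q|_P^2+|\eta|_S^2-\|y\|_\cH^2 ,
\end{align*}
where the last step is $2|u_{xx}+\frac12q|_P^2\geq0$. From \eqref{eq:kappa} and \eqref{eq:equiv} we conclude that $2\langle y,\cA y\rangle_*\leq-\|y\|_\cH^2\leq-2\delta\|y\|_*^2$.
\end{proof}

\begin{lemma}\label{lem:onto}
The operator $\cA:D(\cA)\to\cH$ is onto.
\end{lemma}

\begin{proof}
Given $(f,g,h)\in\cH$, set $v=f$, $p=f(1)$, $q=F^{-1}(Kp+B^{-1}h)$ and $\eta=BMp-Fq$. Integrate $u_{xxxx}=-\Lambda^{-1}g$ four times, fixing the constants one after the other by
\[
u_{xxx}(1)=q,\qquad u_{xx}(1)=0,\qquad u_x(0)=0,\qquad u(0)=0 .
\]
Then $(u,v,\eta)\in D(\cA)$, and $\cA(u,v,\eta)=(f,g,h)$ by \eqref{eq:operator}.
\end{proof}

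\begin{proof}[Proof of Claim~\ref{claim}]
The operator $L=\cA+\delta I$ is dissipative for $\langle\cdot,\cdot\rangle_*$ by Lemma~\ref{lem:diss}, and $\delta I-L=-\cA$ is onto by Lemma~\ref{lem:onto}. The Lumer--Phillips theorem applies with $\lambda=\delta$.
\end{proof}

Read in the energy norm, the claim gives the theorem of Cristofaro and Ferrante with explicit constants.

\begin{theo}\label{thm}
Suppose that \eqref{eq:lmi} holds for some diagonal $P,S\succ0$. Then $\cA$ generates a strongly continuous semigroup of contractions $\cT(t)$ on $(\cH,\|\cdot\|_\cH)$, and
\[
\|\cT(t)\|_{\mathcal L(\cH)}\leq\mu e^{-\delta t}\quad(t\geq0),\qquad
\mu=\sqrt{\frac{\kappa+c}{\kappa-c}},\qquad\delta=\frac1{2(\kappa+c)},
\]
where $c=\|\Lambda^{-1}\|^{1/2}$ and $\kappa>c$ is any number satisfying \eqref{eq:kappa}.
\end{theo}

\begin{proof}
By Claim~\ref{claim}, $\cA$ generates a semigroup with $\|e^{\delta t}\cT(t)y\|_*\leq\|y\|_*$, and \eqref{eq:equiv} turns this into the stated bound. Moreover $I-\cA=(1+\delta)I-L$ is onto and $\langle y,\cA y\rangle_\cH\leq0$ on $D(\cA)$. So, by the Lumer--Phillips theorem, $\cT(t)$ is also contractive for $\|\cdot\|_\cH$.
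\end{proof}

\begin{rmk}
For given gains and fixed $\kappa$, condition \eqref{eq:kappa} is a linear matrix inequality in $P$ and $S$, just like \eqref{eq:lmi}. The guaranteed rate can therefore be optimized by bisection on $\kappa$. Note also that the proof remains valid for symmetric, not necessarily diagonal, $P,S\succ0$ with $P\Lambda=\Lambda P$.
\end{rmk}

\section{Numerical Example}\label{sec:example}

We evaluate the constants for the operator \eqref{eq:operator} with the data of \cite[Section~4]{cf}:
\begin{gather*}
\Lambda=\diag(15,10),\qquad M=\diag(0.1,0.3),\qquad F=\begin{bmatrix}2&0.4\\-0.8&1\end{bmatrix},\\
K=20I,\qquad B=\diag(100,50).
\end{gather*}
Choose $P=\diag(69.6,40.6)$ and $S=B^{-1}$, and put $a=Fq$. Then
\[
PF^{-1}=\begin{bmatrix}30&-12\\14&35\end{bmatrix},\qquad BM=\diag(10,15),\qquad F^TF=\diag(4.64,1.16),
\]
and the second equality in \eqref{eq:energy} gives
\begin{align*}
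\zeta^T\Omega\zeta&=|a|^2+200p_1^2+300p_2^2-12p_1a_2+14p_2a_1\\
&=\tfrac34|a|^2+56p_1^2+104p_2^2+\big(\tfrac12a_1+14p_2\big)^2+\big(\tfrac12a_2-12p_1\big)^2 .
\end{align*}
Thus \eqref{eq:lmi} holds. The three terms on the left of \eqref{eq:kappa} are at most $5|p|^2$, $17.5|a|^2$ and $9|p|^2+0.04|a|^2$, respectively. Their sum is at most $18|a|^2+14|p|^2\leq24\,\zeta^T\Omega\zeta$, so $\kappa=12$ is admissible. With $c=1/\sqrt{10}$, Theorem~\ref{thm} yields
\[
\|\cT(t)\|_{\mathcal L(\cH)}\leq1.03\,e^{-t/25},\qquad t\geq0,
\]
in the norm defined by these $P$ and $S$. This rate is not claimed to be sharp.

\section{Conclusions}\label{sec:conclusions}

Under the matrix inequality of \cite{cf}, well-posedness and exponential stability of the coupled beams follow together from a dissipation inequality and the solvability of the static problem. The two facts are linked by the shift $\delta$, which is both the decay rate and the point at which the range condition is tested. As in Theorem~1 of \cite{cf}, the matrix inequality is a hypothesis; the design of gains that satisfy it is not addressed here.

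\end{document}
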